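# Exact Recovery by LongSync with Inverse-Square Dependence on the Inlier Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** LongSync estimates the corruption of relative rotations from the inconsistencies of cycles of length $c$. Under the uniform corruption model with edge probability $p$ and inlier probability $q$, its known sample complexity is $p^{-\frac{c-1}{c-2-\epsilon}}q^{-\frac{7(c-1)}{3(c-2)}}$. We prove that the same iteration, with a different parameter schedule, succeeds at $p^{-\frac{c-1}{c-2}}q^{-2}$ up to logarithmic factors, for every fixed $c\ge3$ and every $SO(d)$. The exponent of $p$ is optimal for LongSync, and for $c=3$ both exponents are optimal.

## 1 Introduction

Global pipelines for structure from motion recover camera orientations from relative rotations, many of which are grossly wrong. Correct relative rotations multiply to the identity around a cycle, so cycles reveal which measurements to trust. The LongSync algorithm of Li, Shi and Lerman [1] turns this observation into a reweighting scheme that costs $O(n^3)$ per iteration for cycles of length at most six.

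The guarantee in [1] depends on the inlier probability through $q^{-14/3}$ for triangles, and approaches $q^{-7/3}$ as the cycles grow. Its authors ask whether the gap to $p^{-1}q^{-2}$ can be closed. We close the gap in the exponent of $q$ for every cycle length. We also show that the remaining gap in $p$ is unavoidable for a fixed cycle length.

### 1.1 Related Work

The uniform corruption model goes back to [5, 6]. LongSync is a variant of cycle-edge message passing (CEMP) [2], and our final contraction step follows [1, 2]. ReSync [3] is a subgradient method with sample complexity $p^{-2}q^{-7}$. Estimators other than the CEMP iteration reach $p^{-2}q^{-2}$ from triangle inconsistencies; see [2, §6.5] and the global minimizer of the nonconvex program in [4].

The benchmark $p^{-1}q^{-2}$ is the spectral threshold [7]. For fixed finite groups it is also the information-theoretic order [8]; see [10] for recent results on permutations. It is not a lower bound for continuous groups with noiseless inliers, where one can enumerate cycles and test each for exact consistency, as in [9]. Our subject is LongSync, which uses only weighted averages over cycles.

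Three ingredients of the proof adapt ideas from elsewhere. Tree expansions of iterative algorithms appear in [12, 13]. Our vertex counting is in the spirit of graph-matrix bounds [14]. Lemma A.1 adapts the lone-index argument for fluctuation averaging [11].

### 1.2 Contributions of This Work

- We lower the exponent of $1/q$ from $\frac{7(c-1)}{3(c-2)}$ to $2$ and remove the $\epsilon$ from the exponent of $1/p$. The update rule is unchanged, and all iterations use the same data.
- We show that LongSync amplifies a signal lying far below the entrywise noise of its first iterate.
- We control the subsequent trajectory on every edge for polynomially many iterations.

## 2 Problem Formulation and Preliminaries

Let $R_1^*,\dots,R_n^*\in SO(d)$ be unknown. In the uniform corruption model, each pair $ij$ independently receives data $\xi_{ij}=(A_{ij},R_{ij})$. Here $A_{ij}\sim\mathrm{Bernoulli}(p)$ indicates that $ij$ belongs to the observed edge set $E$. Independently, $R_{ij}=R_i^*R_j^{*-1}$ with probability $q$, and $R_{ij}$ is Haar distributed otherwise. We set $R_{ji}=R_{ij}^\top$. Our $q$ is called $q_g$ in [1].

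### 2.1 Notations and Definitions

Put $\chi(M)=\operatorname{tr}(M)/d$ and $s(R)=\sqrt{1-\chi(R)}=\|R-I\|_F/\sqrt{2d}$. The goal is to recover the corruption levels $s_{ij}^*=s(R_i^{*-1}R_{ij}R_j^*)$.

Let $k=c-1$ and $a_f=A_f/p$. For a pair $e=ij$, the symbol $\operatorname{av}_\pi$ denotes the average over simple $k$-edge paths $\pi$ from $i$ to $j$ in the complete graph. We write $a_\pi,w_\pi,R_\pi$ for ordered products along $\pi$, and $|\cdot|$ for the largest absolute entry of an array.

### 2.2 Review of LongSync

Starting from $w^{(0)}\equiv1$, LongSync computes

$$H_e^{(t)}=\frac{\operatorname{av}_\pi a_\pi w_\pi^{(t)}R_\pi}{\operatorname{av}_\pi a_\pi w_\pi^{(t)}},\qquad s_e^{(t)}=\sqrt{1-\chi(H_e^{(t)}R_e^\top)},\qquad w_e^{(t+1)}=\exp(-\beta_ts_e^{(t)}).\tag{1}$$

For the analysis we define these quantities on all pairs. Multiplying all weights by a common factor has no effect.

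## 3 Theory for Uniform Corruption Model

**Theorem 3.1.** *Fix $c\ge3$, $d\ge2$ and $0<r_0<1$. There is a constant $C_c$, depending only on $c$, with the following property. Suppose that $n$ is large and*

$$n/(\log n)^{C_c}\ \ge\ p^{-\frac{c-1}{c-2}}\,q^{-2}.\tag{2}$$

*Then there are $t_*=O(1/q)$ and deterministic parameters $\beta_t>0$, with $1/\beta_{t+1}=r_0/\beta_t$ for $t\ge t_*$, such that with probability $1-n^{-\omega(1)}$,*

$$\max_{ij\in E}|s_{ij}^{(t)}-s_{ij}^*|\le\frac1{2c\beta_t}\qquad\text{for all }t\ge t_*.$$

Under the sample size condition of [1, Theorem 4.1], the right side of (2) is at most $n^\theta$ with $\theta=\max\{1-\frac{\epsilon}{c-2},\frac67\}<1$. Thus (2) covers that whole range.

| Method | Previous bound | Theorem 3.1 |
|---|---|---|
| ReSync [3] | $p^{-2}q^{-7}$ | |
| LongSync, $c=3$ [1] | $p^{-2-\epsilon}q^{-14/3}$ | $p^{-2}q^{-2}$ |
| LongSync, $c=4$ [1] | $p^{-3/2-\epsilon}q^{-7/2}$ | $p^{-3/2}q^{-2}$ |
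| LongSync, $c=6$ [1] | $p^{-5/4-\epsilon}q^{-35/12}$ | $p^{-5/4}q^{-2}$ |
| LongSync, large $c$ [1] | $p^{-1-\epsilon}q^{-7/3-\epsilon}$ | $p^{-1-\epsilon}q^{-2}$ |

*Table 1. Sample complexities for $SO(3)$, omitting logarithmic factors.*

The proof faces two difficulties. First, the mean $q^kI$ of $H_e^{(0)}$ can be polynomially smaller than its fluctuations. Second, once the signal is visible, outliers close to the current estimate still outweigh the inliers, so progress per iteration is slow. The supplementary material contains the complete proof.

**Proposition 3.2.** *Suppose $n=o\big((pq)^{-\frac{c-1}{c-2}}\big)$, and condition on $e$ being a clean edge. With probability $1-o(1)$, no parameter schedule gives $s_e^{(t)}\to s_e^*$.*

*Proof.* The expected number of observed clean $k$-edge paths joining the ends of $e$ is at most $n^{k-1}(pq)^k=o(1)$. Suppose there is none. Then either (1) is undefined, or $s_e^{(t)}$ is a weighted quadratic mean of the finitely many numbers $s(R_\pi R_e^\top)$. These are almost surely positive, whereas $s_e^*=0$. ∎

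## 4 Conclusion

LongSync attains the dependence $q^{-2}$ with cycles of any fixed length. The result has limitations: the schedule uses the value of $q$, linear convergence starts after a burn-in of $O(1/q)$ iterations, and $C_c$ is large. For $c\ge4$ on $SO(d)$, the best exponent of $1/q$ for LongSync lies between $\frac{c-1}{c-2}$ and $2$, and we have not determined it.

---

# Supplementary Material

## A Main Theory

Replacing $R_{ij}$ by $R_i^{*-1}R_{ij}R_j^*$ changes neither $s^{(t)}$ nor $s^*$, so we assume $R_i^*=I$. Set

$$k'=\tfrac k{k-1}\le2,\qquad d'=\tfrac{d(d-1)}2,\qquad D=\lceil\log^2n\rceil,\qquad L=D^{k+10}.$$

By (2), we may assume that $np^{k'}q^2$ exceeds any prescribed power of $L$ whose exponent depends only on $k$. Constants $C$ depend only on $k,d$. "W.o.p." means with probability $1-n^{-\omega(1)}$, and we take polynomial union bounds without comment. Under Haar measure, $P(s(R)\le x)/x^{d'}$ has a positive limit as $x\to0$.

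### A.1 Collisions and a Norm for Weak Dependence

Fix a set $O$ of at most $CD^3$ vertices. Draw at most $CD^3$ uniform $k$-edge paths in succession, each with prescribed ends lying in $O$ or on earlier paths. An interior vertex is *repeated* if it lies in $O$ or on an earlier path. An edge is *old* if it lies inside $O$ or on an earlier path. Count both with multiplicity, and let $\iota$ be the number of repeated vertices. Then

$$\#\{\text{old edges}\}\le k'\iota,\qquad \operatorname{av}\Theta^\iota\le1+o(1)\quad\text{for }1\le\Theta\le n/D^7.\tag{3}$$

For the first bound, a path with $a<k-1$ repeated vertices has at most $a$ old edges, and one with $k-1$ has at most $k$. For the second, the average is at most $(1+CD^3\Theta/n)^{CD^3}$.

A *tagged variable* is a random variable with a specified decomposition $X=\sum_SX^S$. The tag $S$ is a set of pairs, and $X^S$ is a bounded function of $(\xi_f)_{f\in S}$. Constants have empty tag, and tags multiply by union. Put $X[B]=\sum_{S\supseteq B}X^S$.

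For $1\le j\le D$ let

$$r_j=2\lceil D(2D-j)/j\rceil,\qquad n_j=8kD^2(D+1-j).$$

Then $2D\le r_j\le4D^2$, and $jr_j$ decreases in $j$.

Fix $\lambda\in[L^{3/2}n^{-1/2},1/L]$ and a subadditive function $\psi\ge0$ on sets of pairs, with $\psi(\emptyset)=0$. Let $\|X\|_{j,\psi}$ be the least $M$ such that almost surely

$$\mathbb E\big[|X[B]|^{r_j}\mid\xi_O\big]^{1/r_j}\le M\lambda^{\psi(B)}(j^2/L)^{|B|}$$

for all vertex sets $O$ with $|O|\le n_j$ and all sets $B$ of pairs inside $O$. Here $\xi_O$ denotes the data inside $O$.

We work with series $X=X_0+\sum_{j=1}^DX_jz^j$ modulo $z^{D+1}$, where $X_0$ is constant and the other coefficients are tagged. Define

$$\|X\|_\psi=|X_0|+\sum_j2^j\|X_j\|_{j,\psi}.$$

For matrices, take the maximum over entries. For a vertex set $\Omega$, the norm $\|\cdot\|_\Omega$ uses $\psi(B)=|V(B)\setminus\Omega|$. For a path $\pi$, the norm $\|\cdot\|_\pi^\sharp$ uses $\psi(B)=|V(B)\setminus V(\pi)|+\mathbf 1_{B\cap\pi\ne\emptyset}$. Note that $\|X\|_\pi^\sharp\le\|X\|_{\{v\}}$ for $v\in V(\pi)$, and that all norms decrease when $\lambda$ increases.

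These norms have three basic properties.

**(N1)** $\|XY\|_\psi\le\|X\|_\psi\|Y\|_\psi$. Indeed, $(XY)[B]=\sum_{A\cup A'=B}(-1)^{|A\cap A'|}X[A]Y[A']$. Apply Hölder's inequality with $1/r_i+1/r_j\le1/r_{i+j}$, and use $i^2+j^2+i^2j^2/L\le(i+j)^2$.

**(N2)** W.o.p., $\sup_{|z|\le2}|X(z)|\le2\|X\|_\psi$. This is Markov's inequality for each coefficient.

**(N3)** $\|\operatorname{av}_\pi X_\pi\|_e\le(1+o(1))\max_\pi\|X_\pi\|_{V(\pi)}$. Each interior vertex in $V(B)$ costs a factor $1/\lambda$, so this follows from Minkowski's inequality and (3). In the same way, $\|\operatorname{av}_{l\ne i}X_{il}\|_{\{i\}}\le(1+o(1))\max_l\|X_{il}\|_{il}$.

### A.2 Proof of Theorem 3.1

We use four lemmas, which are proved in Section B.

**Lemma A.1 (Fluctuation averaging).** *Let $Y_\pi$ be a function of the data on $\pi$ with $|Y_\pi|\le\prod_{f\in\pi}\phi(\xi_f)$, where $0\le\phi\le\Lambda$, $\mathbb E\phi=1$ and $\Lambda^{k'}L^3\le n\lambda^2$. Give $Y_\pi-\mathbb EY_\pi$ the tag $\pi$. For any series $X_\pi$,*

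$$\big\|z\operatorname{av}_\pi(Y_\pi-\mathbb EY_\pi)X_\pi\big\|_e\le CD^2\min\Big\{L^{-1}\max_\pi\|X_\pi\|_{V(\pi)},\ \lambda\max_\pi\|X_\pi\|_\pi^\sharp\Big\}.$$

*In particular, $|\operatorname{av}_\pi(Y_\pi-\mathbb EY_\pi)|\le CD^2\lambda$ w.o.p.*

**Lemma A.2 (Amplification).** *Let $q\le L^{-2k^3}$ and $\lambda=q/L$. There are $T=O(\log\log n)$, a common value $\beta_0=\dots=\beta_{T-1}$, a number $\gamma=(1+o(1))q^{k-1}$ and tagged matrices $\hat\zeta_e$ such that $\|z\hat\zeta_e\|_e\le C/L$ and, w.o.p.,*

$$|H_e^{(T)}/\gamma-I-\hat\zeta_e|\le2^{-D/2}.$$

**Lemma A.3 (Annealing).** *Let $q\le L^{-2k^3}$. The schedule of Lemma A.2 can be continued to a time $t=O(1/q)$ at which, w.o.p.,*

$$\max_e\Big|s_e^{(t)}-\sqrt{h^2+(1-h^2)s_e^{*2}}\Big|\le ChD^2/L$$

*for a deterministic $h\asymp(q\log n)^{1/d'}$.*

**Lemma A.4 (Linear convergence).** *Let $\delta=(q/\log n)^{1/d'}$, $\delta'=\delta/\log^3n$, $0\le h<1$ and $m=1-h^2$. Suppose that w.o.p.*

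$$\max_e\Big|s_e^{(t)}-\sqrt{h^2+ms_e^{*2}}\Big|\le\varepsilon:=\frac{m\delta'^2}{3k(2h+\delta')}.$$

*Then the schedule can be continued so that the conclusion of Theorem 3.1 holds with $t_*=t+1$.*

*Proof of the main theorem.* Suppose $q\le L^{-2k^3}$. For the value of $h$ in Lemma A.3 we have $h/\delta'\le C\log^5n$, and hence $\varepsilon\ge h/(CD^5)\gg hD^2/L$. So Lemma A.4 applies.

Suppose instead $q>L^{-2k^3}$. Apply Lemma A.1 with $\phi=a_f$ and $\lambda=L^{3/2}(np^{k'})^{-1/2}$ to the numerator and denominator of $H_e^{(0)}$. This gives

$$(s_e^{(0)})^2=1-q^k+q^ks_e^{*2}+O(D^2\lambda).$$

For $m=q^k$, the number $1/\varepsilon$ is bounded by a power of $L$ depending only on $k$. The error term is therefore below $\varepsilon^2$, and Lemma A.4 applies at $t=0$. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma A.1

Revealing the edges of $\pi$ in order writes $Y_\pi-\mathbb EY_\pi$ as a sum of $k$ martingale differences. At the cost of a constant, and of replacing $\phi$ by $(1+\phi)/2$, we may therefore assume that $Y_\pi$ has mean zero in the data of one edge $f(\pi)\in\pi$.

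Treat the coefficient of $z^{j-1}$ in $X_\pi$, normalized to have norm at most one, and still call it $X_\pi$. Fix $O$ and $B$, add the ends of $e$ to $O$, and put $r=r_j$. The required moment is the average over $\pi_1,\dots,\pi_r$ of

$$\mathbb E\Big[\prod_{u=1}^rY_{\pi_u}X_{\pi_u}[B\setminus\pi_u]\ \Big|\ \xi_O\Big],$$

with half of the factors conjugated in the complex case.

Call a path *lone* if its interior avoids $O$ and all other paths. Let $B'$ consist of the edges $f(\pi_u)$ of the lone paths. A term of the product of the $X$'s contributes zero unless its tag contains $B'$. By inclusion–exclusion, we may replace that product by

$$\sum_{A_1\cup\dots\cup A_r=B'}\pm\prod_uX_{\pi_u}[(B\setminus\pi_u)\cup A_u].$$

Condition on the data inside $O\cup\bigcup_uV(\pi_u)$, a set of size at most $n_{j-1}$ when $j>1$, and apply Hölder's inequality. For $j=1$ the $X$'s are constants and satisfy the same bounds. We compare the bound on each factor with the target $W=\lambda^{|V(B)\setminus e|}(j^2/L)^{|B|}$.

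- Each interior vertex of $\pi_u$ in $O$ loses at most $L^2/\lambda$.
- Each edge of $A_u$ coming from another path brings a new vertex, and gains a factor at most $\lambda$.
- The path's own edge, if it lies in $A_u$, gains $g_0=D^2/L$ for the first norm and $g_0=\lambda D^2/L$ for the second.

Summing over the nonempty set of factors that receive it, each edge of $B'$ contributes at most

$$(1+g_0)(1+\lambda)^r-1\le g:=2(g_0+r\lambda),\qquad\lambda\le g\le1.$$

Suppose $\iota_0$ of the $\iota$ repeated vertices lie in $O$. Then at least $r-\iota_0-2(\iota-\iota_0)$ paths are lone. By (3), the conditional mean of $\prod_u|Y_{\pi_u}|$ is at most $\Lambda^{k'\iota}$. The moment is thus at most

$$(Wg)^r\operatorname{av}\big(L^2\lambda^{-2}\Lambda^{k'}\big)^\iota\le2(Wg)^r.$$

Summing over $j$ proves the inequality. The last assertion is (N2) with $X_\pi=1$. ∎

### B.2 Proof of Lemma A.2

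Under Haar measure, $\mathbb ER=0$. The matrix $\mathbb E\chi(R)R$ is symmetric and commutes with the group, so it equals $\alpha I$ with $\alpha=\mathbb E\chi(R)^2>0$. Hence

$$\mathbb E_{\rm Haar}[\chi(XR^\top)R]=\alpha X\qquad(X\in SO(d)).\tag{4}$$

Let $T$ be the largest integer such that $K:=q^{-1/Q}\ge L^2$, where $Q=k^{T+1}-k$. Then $2\le T=O(\log\log n)$ and $K\le L^{2(k+1)}$. Take

$$\beta=\frac2\alpha(K/q)^{k-1},\qquad\Phi(u)=\exp\big(\beta(1-\sqrt{1-u})\big).$$

**Step 1: diagrams.** Starting from $w^{(0)}=1$, define formal power series by

$$H_e^{(t)}(z)=\frac{\operatorname{av}_\pi a_\pi w_\pi^{(t)}R_\pi}{1+z(\operatorname{av}_\pi a_\pi w_\pi^{(t)}-1)},\qquad w_e^{(t+1)}(z)=\Phi\big(z\chi(H_e^{(t)}(z)R_e^\top)\big).\tag{5}$$

At $z=1$ this recursion is (1). Its expansion is indexed by the following diagrams.

Attaching a *face* to an edge means joining its ends by a new path of $k$ *sides*. Faces are *active* (from numerators) or *passive* (from denominators), and faces of one type on an edge are ordered. The root $e$ carries one active *top* face and any number of passive faces. The sides of these faces have depth $0$. A side of depth $j<t$ carries either nothing, or $a\ge1$ active and $b\ge0$ passive faces whose sides have depth $j+1$. In the latter case it has coefficient $\binom{-a}{b}[u^a]\Phi$. Sides of depth $t$ carry nothing. The coefficient $c_\tau$ of a diagram $\tau$ is the product of these numbers, with a factor $-1$ for each passive face on the root.

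A *labeling* $\sigma$ chooses, face by face, a uniform simple path in the complete graph. Its value $\Psi_\sigma$ is the product of two factors.

- The *graph factor* is the product of $a_\pi$ over the faces. For an *empty* passive face, meaning one whose sides carry nothing, use $a_\pi-1$ instead.
- The *rotation factor* is $R_\pi$ for the top face, times $\chi(R_\pi R_f^\top)$ for every other active face $\pi$, where $f$ is the edge carrying it.

The tag of $\Psi_\sigma$ is the set of images of the sides. Put $X_\tau=c_\tau\operatorname{av}_\sigma\Psi_\sigma$. Then $H_e^{(t)}(z)=\sum_\tau z^{|\tau|}X_\tau$, where $|\tau|$ counts the non-top faces. Let $\hat H_e^{(t)}(z)$ be the truncation to $|\tau|\le D$. We only consider such diagrams.

A *leaf* is a side of an active face that carries nothing. Let $F$ be the number of non-top active faces. Define the defect $\Delta=\Delta_1+\Delta_2+\Delta_3$ as follows:

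- $\Delta_1$ counts the non-top active faces that are not the first active face on a side of an active face;
- $\Delta_2$ counts the leaves of depth less than $T$;
- $\Delta_3$ counts the empty passive faces.

There are $\ell=(k-1)F+k+\Delta_1$ leaves and at most $\Delta_1+\Delta_3$ passive faces. Only the complete $k$-ary diagram $\tau_*$ of depth $T$ has $\Delta=0$.

Consider the rule that the root and the sides of active faces at depth below $T$ carry one active face, and other edges carry nothing. Read in breadth-first order, a diagram departs from this rule by at most $2\Delta$ insertions or deletions of a face. So at most $(CD)^{2\Delta}$ diagrams have defect $\Delta$. Also $[u]\Phi=\beta/2$, and Cauchy's estimate on $|u|=2/\beta$ gives $|[u^a]\Phi|\le C(\beta/2)^a$. Therefore

$$|c_\tau|\le C^\Delta(\beta/2)^F.\tag{6}$$

**Step 2: a matching inequality.** Let $E_f$ denote Haar integration in $R_f$. The *$S$-component* of a function is its image under $\prod_{f\in S}(1-E_f)\prod_{f\notin S}E_f$. To *match* vertices is to assign them distinct incident edges.

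**Lemma B.1.** *Consider a labeled diagram with $N$ non-root vertices, and let $U$ be its set of labels outside $e$. Let $\mathcal F$ be a set of active faces. Let $M$ be a set of leaves whose images are the images of no other edge. Assume that each face of $\mathcal F$ has at most one side that belongs to $M$ or has a descendant in $M$. If the $S$-component of the rotation factor is nonzero, then at least $2|U|-2N+(k-1)|\mathcal F|$ vertices of $U$ can be matched into $S\setminus\sigma(M)$.*

*Proof.* We assemble the rotation factor from *pieces*. A piece has a set of labels, two distinct terminals $a,b$ among them, and a function of the rotations on these labels. Its other labels are *inner*. Under $R_{uv}\mapsto g_uR_{uv}g_v^{-1}$, the function is either an invariant scalar or a matrix transforming as $X\mapsto g_aXg_b^{-1}$. Its components transform in the same way.

The basic pieces are $1$ and $R_{ab}$. A *parallel join* combines two pieces with the same terminals, by scalar multiplication or by $\chi(XY^\top)$. A *series join* multiplies two scalars or two matrices with terminals $(a,l)$ and $(l,b)$.

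Each face uses $k-1$ series joins. Give them price $1$ for faces in $\mathcal F$ and price $2$ otherwise. Parallel joins have price $0$. The total price is $2N-(k-1)|\mathcal F|$. A piece is *unmarked* if it contains no leaf of $M$. Every join of price $1$ multiplies two matrices, at least one of them unmarked.

For a piece with a nonzero $S$-component, define the slack

$$\mathfrak s=\text{total price}-2\,\#\{\text{inner vertices}\}+\mu,$$

where $\mu$ is the largest number of inner vertices that can be matched into $S\setminus\sigma(M)$. A *pocket* is a nonempty connected set of non-isolated inner vertices that has at most one outside neighbor in $S$. We prove the following by induction; (a) for the whole diagram is the lemma.

(a) $\mathfrak s\ge0$.

(b) An unmarked piece with $\mathfrak s=0$ has no pocket.

Both are clear for basic pieces. Invariance has two consequences. First, no inner vertex has degree one in $S$, since the component would then be independent of that edge and vanish. By Hall's theorem, all non-isolated inner vertices of an unmarked piece can therefore be matched. Second, a terminal of a matrix piece is not isolated, since the Haar mean of $g_a$ is zero. So (b) implies:

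(c) For an unmarked matrix piece with $\mathfrak s=0$, the set $S$ connects the terminals.

Consider a join of price $P$. Its two pieces have nonzero components $S_1,S_2$ with $S_1\triangle S_2\subseteq S\subseteq S_1\cup S_2$. Suppose they share $y$ labels, of which $y_0$ are terminals of the result. The number of inner vertices of the result is the sum of the two previous numbers plus $2-y$.

Take maximum matchings of the two pieces and discard the assignments of shared vertices. At most $2y-2-y_0$ assignments are lost. The rest form a matching into $S\setminus\sigma(M)$, since an edge with an unshared end occurs in only one piece.

Call a shared vertex *useful* if it is a terminal or is connected to one in $S\setminus\sigma(M)$. If the result is unmarked, also call every non-isolated shared vertex useful. Let $g$ be the number of useful vertices. All $g-y_0$ useful inner vertices can be added to the matched set: rematch the components of the terminals along a spanning forest rooted at the terminals, or use the observation from Hall's theorem in the unmarked case. Hence

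$$\mathfrak s\ge\mathfrak s_1+\mathfrak s_2+P-2+g.\tag{7}$$

For a parallel join $g\ge2$, so (a) holds when $P\in\{0,2\}$. If $P=1$, say piece 1 is unmarked. Either $\mathfrak s_1\ge1$, or by (c) there is a path in $S_1$ from $a$ to $l$. Its segment up to the first shared vertex $x_a$ survives in $S$, so $g\ge1$. This proves (a).

For (b), suppose the result is unmarked and has a pocket $Z$. If $Z$ has no shared vertex, it is a pocket of one of the pieces, whose slack is then positive. Otherwise $Z$ contains a useful inner vertex. Either case gives $\mathfrak s\ge1$ when $P\in\{0,2\}$.

Let $P=1$. If one piece has positive slack, apply the argument for (a) to the other piece to get $\mathfrak s\ge1$. If both slacks vanish, then $Z$ contains a shared vertex, and we have segments from $a$ to $x_a$ and from $b$ to $x_b$. If both ended in $Z$, both would first pass through its unique outside neighbor. That neighbor would be shared, contradicting the choice of $x_a$. So a second useful vertex lies outside $Z$, and (7) gives $\mathfrak s\ge1$. ∎

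**Step 3: moments.** Fix a diagram, a matrix entry, $r\le4D^2$, a set $O\supseteq e$ with $|O|\le n_1+2$, and $B$ inside $O$. Put $v=|V(B)\setminus e|$. For labelings $\sigma_1,\dots,\sigma_r$ whose tags all contain $B$, we claim that

$$\Big|c_\tau^r\,\mathbb E\Big[\prod_u\Psi_{\sigma_u}\Big|\xi_O\Big]\Big|\le2\big(q^{k-1+v}(C/K)^\Delta\big)^r\big(CK^{15}p^{-k'}q^{-2}\big)^\iota.\tag{8}$$

Here $\iota$ counts repeated vertices over all $r$ copies. Note that $rv\le\iota$ and $r|B|\le2\iota$, and that $r\le\iota$ if $B\ne\emptyset$.

Call a side *private* if its image is not inside $O$ and is the image of no other side in any copy. By (3), at most $4\iota$ sides are not private. The product of the graph factors has mean zero unless every empty passive face has such a side. So we may assume $r\Delta_3\le4\iota$, and this mean is then at most $2^{4\iota}p^{-k'\iota}$ in absolute value.

The expectation in $R_f$ is $E_f+q(\delta_f-E_f)$, where $\delta_f$ sets $R_f=I$. Expand this over the image edges not inside $O$, and let $S$ be the set on which $q(\delta_f-E_f)$ is chosen. In a nonzero term, $S$ contains all private leaves and some number $s$ of further edges. There are at most $(CD^3)^s$ such sets.

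At least $rF-2r\Delta_1-4\iota$ private sides of active faces carry exactly one active face. Integrate those outside $S$ by (4), deepest first. Each gives a factor $\alpha$, and the remaining function is bounded by one. On private leaves, $\delta_f-E_f$ acts as $\delta_f$. The term is therefore at most

$$q^{|S|}(2/\alpha)^s\alpha^{rF-2r\Delta_1-4\iota}.\tag{9}$$

We next bound $|S|$ from below. Choose $\mathcal F$ and $M$ as in Lemma B.1 in each copy, with $M$ consisting of private leaves, and use the same letters for their unions. A nonzero term requires nonzero components $S_u$ of the copies such that every edge not inside $O$ and in exactly one $S_u$ belongs to $S$.

Apply Lemma B.1 to each copy. Keep only the assignments of labels that lie outside $O$ and occur in one copy. They use distinct edges of $S\setminus\sigma(M)$. A label occurring in $y$ copies contributes $2y$ to $\sum_u2|U_u|$. After subtracting discarded assignments, it still contributes at least $2$ if it is outside $O$, and at least $y$ if it is in $O\setminus e$. There are $rN-\iota$ labels outside $O$, so

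$$(k-1)|\mathcal F|+|M|+rv\le2\iota+|S|.\tag{10}$$

Put $x=|S|+2\iota-r(v+(k-1)F+k)$. Counting private leaves gives $x\ge s-3\iota$.

Let $\mathcal F$ consist of all non-top active faces. Choose one side of each uniformly and independently. Let $M$ contain the private leaves that are, or descend from, the chosen side of every ancestor face in $\mathcal F$. A private leaf of depth $j$ is selected with probability at least $k^{-j}$. Averaging (10) gives

$$k^{-T}(r\ell+r\Delta_2-8\iota)\le x+kr.$$

Including the top faces in $\mathcal F$ gives instead $k^{-T-1}(r\ell+r\Delta_2-8\iota)\le x+r$. Since $T\ge2$, we have $\min(k^Tx,k^{T+1}x)\le Qx-|x|$. Together these yield

$$(k-1)rF-Q(x+r)\le8\iota-r(\Delta_1+\Delta_2)-|x|\le15\iota-r\Delta-s.$$

As $q=K^{-Q}$, it follows that

$$(\alpha\beta/2)^{rF}q^{|S|}\le q^{r(k-1+v)-2\iota}K^{15\iota-r\Delta-s}.$$

Combine this with (6), (9) and the bound on the graph factor. Summing over $s$, using $K\gg D^3$, proves (8).

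**Step 4: summation.** By (2) and (3), the last factor in (8) has average at most $2$, even after multiplication by $L^{4\iota}$. The lower bounds on $\iota$ noted after (8) then give, for $r=r_1$,

$$\mathbb E\big[|X_\tau[B]|^r\mid\xi_O\big]^{1/r}\le Cq^{k-1}(C/K)^\Delta(q/L)^vL^{-|B|-\mathbf 1_{B\ne\emptyset}}.\tag{11}$$

For an injective labeling of $\tau_*$ whose non-root labels avoid $O$, the mean of $c_{\tau_*}\Psi_\sigma$ is $\gamma I$, where

$$\gamma=\theta_T^k,\qquad\theta_0=q,\qquad\theta_{t+1}=\tfrac\beta2\big(q+(1-q)\alpha\big)\theta_t^k.$$

Since $qQ\to0$, we have $\theta_t=(1+o(1))qK^{k^t-1}$ and $\gamma=(1+o(1))q^{k-1}$.

In the $r$-th moment of an entry of $X_{\tau_*}/\gamma-I$, a tuple of labelings contributes zero if some copy is injective and its non-root labels avoid $O$ and the other copies. The remaining tuples have $\iota\ge r/2$, so $1\le L^{4\iota-2r}$. Expand the centered product into $2^r$ subproducts. For each, draw its copies first and apply (8) and (3). The moment is at most $(C/L^2)^r$.

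Set $\hat\zeta_e=\hat H_e^{(T)}(1)/\gamma-I$. This moment bound and (11) give

$$\|z\hat\zeta_e\|_e\le C/L+C\sum_{\Delta\ge1}(CD^2/K)^\Delta\le C/L.$$

**Step 5: truncation.** For $t<T$, every diagram has $\Delta_2=\ell$, so $\Delta\ge\max(k,|\tau|)$. By (11) and Markov's inequality, w.o.p.

$$\sup_{|z|\le2}\beta|\hat H_e^{(t)}(z)|\le C\beta q^{k-1}(D^2/K)^k=o(1).$$

Also $\operatorname{av}_\pi a_\pi=1+o(1)$ by Lemma A.1. So one step of (5) applied to $\hat H^{(t)}$ gives a bounded analytic function on $|z|\le2$. Its Taylor polynomial of degree $D$ is $\hat H^{(t+1)}$, and the two differ by at most $C2^{-D}$ at $z=1$. The same argument handles $H^{(0)}$.

The real update (1) is $C\beta$-Lipschitz in the maximum norm while all $|\chi(H_fR_f^\top)|\le1/2$. By induction,

$$|H_e^{(T)}-\hat H_e^{(T)}(1)|\le(C\beta)^{T+1}2^{-D}\le\gamma2^{-D/2},$$

because $T\log n=o(D)$. ∎

### B.3 Proof of Lemma A.3

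Renumber the iterations so that time $T$ becomes time $0$. Let $h_1$ and $c_1$ be small constants, fixed below. Put

$$\bar\eta_t=c_1qh_t^{-d'},\qquad h_{t+1}=(1-\bar\eta_t)h_t,$$

and stop as soon as $h_t^{d'}\le q\log n$. Each step lowers $h^{d'}$ by at least $c_1q$, so there are $O(1/q)$ steps. We will keep $H^{(t)}$ close to $(1-h_t^2)I$. We drop the index $t$, use $+$ for the next time, and write $m=1-h^2$.

**Step 1: the schedule.** Let $\beta=b/h$, $\rho=s(R)/h$, and $w(H,R)=\exp(-\beta\sqrt{1-\chi(HR^\top)})$. Tilt the law of a measurement $R$ by

$$w(mI,R)=\exp\big(-b\sqrt{1+m\rho^2}\big).$$

Let $\omega$ be the normalizing constant. The tilted mean of $R$ is $\mu I$, where $\mu=1-h^2\tilde{\mathbb E}\rho^2$.

Let $h\to0$ and $qh^{-d'}\to0$. Locally uniformly in $b>0$, the ratio $\omega/h^{d'}$ has a positive limit, and the tilted law of $\rho$ converges, with all moments, to the density proportional to $\rho^{d'-1}\exp(-b\sqrt{1+\rho^2})$. Its second moment decreases strictly from $\infty$ to $0$ in $b$, so it equals $1/k$ at a unique $b_*$.

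By the intermediate value theorem, we can choose $b$, tending to $b_*$ in this limit, such that $\mu^k=m_+$. Put

$$\eta=qe^{-b}/(\omega\mu)\asymp qh^{-d'},$$

and fix $c_1$ so that $\eta\ge2\bar\eta$.

**Step 2: slow and fast coordinates.** Write $[Z]_h=hZ^a+h^2Z^s$, where $Z^a$ and $Z^s$ are the antisymmetric and symmetric parts of $Z$. Represent the state as

$$H_{ij}=m\big(e^{hx_i}e^{-hx_j}+[\zeta_{ij}]_h\big),\qquad x_i^\top=-x_i,\quad\zeta_{ji}=\zeta_{ij}^\top.$$

This representation is redundant. We fix it by taking $x=0$ at time $1$ and prescribing

$$x_i^+=\frac{1-\eta}{1-\bar\eta}(x_i+\bar\zeta_i),\qquad\bar\zeta_i=\operatorname{av}_{l\ne i}\zeta_{il}^a.\tag{12}$$

Then (1) determines $\zeta^+$.

Call a function *regular* if it is analytic and bounded on a complex polydisc about the origin, with radius and bound independent of $n,t$. We have $H_{ij}=m(I+[Z]_h)$ for a regular function $Z$ of $(x_i,x_j,\zeta_{ij})$ that vanishes at the origin. Moreover,

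$$1-\chi(HR^\top)=h^2\big(1+m\rho^2+O((1+\rho)|Z|)\big).\tag{13}$$

So on a fixed polydisc, $w$ is analytic and $|w|\le e^{-b\rho/2}$.

Write $R_\pi=I+[Z_\pi]_h$. The symmetric part of $R-I$ is $-\frac12(R-I)^\top(R-I)$, so $|Z_\pi|\le C\prod_{f\in\pi}(1+\rho_f^2)$. Define

$$\Gamma_\pi=\omega^{-k}a_\pi w_\pi\cdot(1,Z_\pi),$$

a random analytic function of the coordinates $(x,\zeta)$ along $\pi$. If $\operatorname{av}_\pi\Gamma_\pi=(u,Z)$, then $H_e^+=I+[Z/u]_h$. On the polydisc,

$$|\Gamma_\pi|\le C\prod_{f\in\pi}\phi(\xi_f),\qquad\phi=\frac{a\,e^{-b\rho/4}}{\mathbb Ee^{-b\rho/4}}\le\frac C{ph^{d'}}.\tag{14}$$

Let $\bar\Gamma$ be the expectation of $\Gamma_\pi$ with its arguments held fixed. Let $\Gamma^0=(1,Z^0)$, where $I+[Z^0]_h=m_+e^{hx_i}e^{-hx_j}$. Then $\bar\Gamma-\Gamma^0$ is regular and vanishes at the origin.

It is also $O(\eta)$ when $\zeta=0$. Indeed, the event that the path contains a clean edge contributes $O(q/\omega)$. By Haar invariance, the corrupted part of an edge $uv$ has mass $\omega_0=\omega(1-O(\eta))$ and tilted mean $\mu_0e^{hx_u}e^{-hx_v}$. Here $\omega_0(1-\mu_0)=\omega(1-\mu)$, so $\mu_0=\mu+O(\eta h^2)$. These means telescope along the path.

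Now set

$$y_e=\operatorname{av}_\pi(\bar\Gamma-\Gamma^0)+z\operatorname{av}_\pi(\Gamma_\pi-\bar\Gamma).\tag{15}$$

At $z=1$, the update has the form

$$\zeta_{ij}^+=G(x_i,x_j,\bar\zeta_i,\bar\zeta_j,y_{ij})\tag{16}$$

for a deterministic regular function $G$ vanishing at the origin. When its last three arguments vanish, $G=O(\eta)$, because then $h_+x^+=(1-\eta)hx$.

**Step 3: linearization.** We compute the derivative of (15)–(16) at the origin with $z=0$. To first order, $H^+$ is the path average of the product of the tilted edge means. Changes in edge masses cancel between numerator and denominator.

An antisymmetric perturbation $H_f=m(I+\Xi)$ rotates the Haar part and leaves the atom at $I$ unchanged to first order. The tilted mean becomes $\mu(I+(1-\eta)\Xi)$. By (12), the terms linear in $x$ cancel exactly in $\zeta^+$. The terms linear in $\zeta^a$ give

$$\frac{1-\eta}{1-\bar\eta}\Big(\operatorname{av}_\pi\sum_{f\in\pi}\zeta_f^a-\bar\zeta_i+\bar\zeta_j\Big).$$

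Middle edges cancel by antisymmetry. The first and last edges cancel $\bar\zeta_i$ and $\bar\zeta_j$ up to one excluded vertex. What remains is a linear combination with total absolute coefficient $O(1/n)$.

A symmetric perturbation $H_f=m(I+h^2\Sigma)$ changes the tilted mean by

$$\widetilde{\operatorname{Cov}}\Big(R,\ \frac{bm\,\chi(\Sigma R^\top)}{2\sqrt{1+m\rho^2}}\Big).$$

By invariance under transposition, we may replace $R$ by $R^s=I+O(h^2\rho^2)$. Replacing $\chi(\Sigma R^\top)$ by $\chi(\Sigma)$ then costs $O(h^4|\Sigma|)$, and conjugation invariance makes the resulting covariance scalar. So the terms of $\zeta^+$ linear in $\zeta^s$ are

$$\kappa\operatorname{av}_\pi\frac1k\sum_{f\in\pi}\chi(\zeta_f)I,\qquad\kappa=-\frac{kb_*}2\operatorname{Cov}(\rho^2,1/\varsigma),\qquad\varsigma=\sqrt{1+\rho^2},$$

plus a path average whose coefficients tend to zero as $h_1\to0$ and $n\to\infty$. The covariance is taken in the limiting law.

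By monotonicity, $\kappa>0$. Integration by parts gives $b_*\mathbb E[\rho^2/\varsigma]=d'$ and $b_*\mathbb E[\rho^4/\varsigma]=(d'+2)/k$. Hence $b_*\operatorname{Cov}(\rho^2,\varsigma-1/\varsigma)=2/k$, and

$$\kappa=1-\tfrac{kb_*}2\operatorname{Cov}(\rho^2,\varsigma)<1.$$

**Step 4: the formal trajectory.** Run (12), (15) and (16) on series modulo $z^{D+1}$. At time $t$ use the norms with $\lambda_t=qh_t^{-d'}/L$, where $h_0=1$. These values increase with $t$. Put

$$u_t=\max_i\|x_i\|_{\{i\}},\qquad v_t=\max_e\|\zeta_e\|_e.$$

The step from time $0$ to time $1$ needs a separate definition. Write $H^{(0)}=\gamma(I+\zeta)$, take $\beta=b/\gamma$, and multiply the weights by $e^\beta$. For bounded $b$, the weights are regular in $\zeta$, uniformly in $R$. At $\zeta=0$ they tend to $e^{b\chi(R)/2}$ as $\gamma\to0$. Since $q\to0$, some bounded $b>0$ gives a tilted mean with $\mu^k=1-h_1^2$.

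With $x=0$ at time $1$, the new $\zeta$ is a regular function of (15) vanishing at zero, where now $\Gamma^0=\bar\Gamma(0)$ and $\phi=a$. Start the formal trajectory from $z\hat\zeta_e$. Lemmas A.1 and A.2, with (N1) and (N3), give $u_1=0$ and $v_1\le CD^2/L$.

For later steps, (14) satisfies the hypothesis of Lemma A.1, since

$$\frac{\Lambda^{k'}}{n\lambda_t^2}\le\frac{CL^2}{np^{k'}q^2}.$$

Expand $\Gamma_\pi-\bar\Gamma$ in its boundedly many arguments. By Cauchy's estimate, coefficients of degree $j$ obey (14) with an extra factor $C^j$. Apply the second bound of Lemma A.1 to monomials in $x$ alone, including the constant, and the first bound to all others. While $u_t+v_t$ is below a small constant, the second term of (15) has norm at most

$$CD^2(\lambda_t+v_t/L).$$

Both $\bar\Gamma-\Gamma^0$ and $G$ are regular, and their Taylor coefficients in $x$ alone carry a factor $O(\eta)$. By (N1) and (N3), the nonlinear terms that do not involve the second term of (15) have norm at most $C(u_t+v_t)(\eta u_t+v_t)$.

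The antisymmetric linear term has norm at most $Cv_t/(n\lambda_t^2)=o(v_t)$, because $\|\cdot\|_e\le\lambda_t^{-2}\|\cdot\|_f$ for any two pairs. The symmetric linear term is controlled by (N3). Fix $\kappa_1\in(\kappa,1)$, and then take $h_1$ small enough. We obtain

$$u_{t+1}\le(1-\bar\eta_t)u_t+2v_t,\qquad v_{t+1}\le\kappa_1v_t+C\bar\eta_t(u_t^2+D^2/L).$$

The quantity $U_t=u_t+4v_t/(1-\kappa_1)$ therefore satisfies

$$U_{t+1}\le(1-\bar\eta_t)U_t+C\bar\eta_t(U_t^2+D^2/L).$$

By induction,

$$u_t+v_t\le CD^2/L\quad\text{at all times.}\tag{17}$$

**Step 5: the actual trajectory.** Collect the coordinates at all times into one vector $X$, of dimension at most $n^3$. The recursion, including the initial condition $z\hat\zeta$, reads $X=\mathcal M(X,z)$.

By Lemma A.1, w.o.p. all path averages of $\prod_f\phi(\xi_f)$ are at most $2$, and the second term of (15) is $o(1)$ at $X=0$. On this event, $\mathcal M$ is analytic and bounded for $|z|\le2$ and $|X|$ below a fixed constant. Its second derivative in the maximum norm is bounded on a smaller polydisc.

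For a coordinate vector $\mathbf e$ and complex $|\epsilon|\le1/n$, let $\hat X^\epsilon(z)$ be the truncated formal solution of

$$X=\mathcal M(X,z)+z\epsilon\mathbf e.$$

The forcing adds $O(1/n)$ to the estimates once, so (17) persists. The solution is polynomial in $\epsilon$, so Cauchy's estimate bounds the norm of each coordinate of $\hat X^\epsilon-\hat X^0$ by $Cn|\epsilon|$.

Apply (N2) for $\epsilon\in\{0,2^{-D/2}\}$ and every $\mathbf e$. The residual of each equation is bounded on $|z|\le2$ and vanishes to order $D+1$ at zero. It is thus $O(2^{-D})$ at $z=1$.

Let $J$ be the derivative of $\mathcal M(\cdot,1)$ at $\hat X=\hat X^0(1)$. For $\epsilon=2^{-D/2}$, the vector $V_{\mathbf e}=(\hat X^\epsilon(1)-\hat X)/\epsilon$ satisfies

$$|V_{\mathbf e}|\le Cn,\qquad(I-J)V_{\mathbf e}=\mathbf e+O(n^22^{-D/2}).$$

Hence $I-J$ is invertible and $\|(I-J)^{-1}\|_{\infty\to\infty}\le Cn^4$.

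By Lemma A.2, the actual recursion is $X=\mathcal M(X,1)+\mathbf d$, where $\mathbf d$ is supported at time $0$ and $|\mathbf d|\le2^{-D/2}$. The map

$$V\mapsto(I-J)^{-1}\big(\mathcal M(\hat X+V,1)+\mathbf d-\hat X-JV\big)$$

is a contraction of the real ball $|V|\le n^52^{-D/2}$ into itself. Its fixed point gives an exact solution $\hat X+V$. Each time step determines the next, so this solution is the trajectory of LongSync.

By (17) and (N2), all its coordinates are $O(D^2/L)$. Equation (13) at the final time proves the lemma. ∎

### B.4 Proof of Lemma A.4

Let $S_\pi=\sum_{f\in\pi}s_f^*$. The triangle inequality gives $|s(R_\pi R_e^\top)-s_e^*|\le S_\pi$. Since $s_e^{(t)}$ is a weighted quadratic mean, Minkowski's inequality yields

$$|s_e^{(t)}-s_e^*|^2\le\frac{\sum_\pi w_\pi^{(t)}S_\pi^2}{\sum_\pi w_\pi^{(t)}},\tag{18}$$

where the sums run over observed paths.

We have $P(s_f^*\le\delta)=q(1+O(1/\log n))$. Apply Lemma A.1 to normalized path indicators, with $\Lambda\le1/(pq)$ and $\lambda=1/L$. W.o.p. every pair $e$ has $N_e>0$ observed clean paths, and only $o(N_e)$ other observed paths on which all $s_f^*\le\delta$.

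Take $\beta_t=D/\varepsilon$. Since $\sqrt{h^2+m\delta'^2}-h\ge3k\varepsilon$, a path containing an edge with $s_f^*>\delta'$ gets at most $e^{-kD}$ times the weight of any clean path. By (18), the error at time $t_*=t+1$ is at most $2k\delta'$. This is at most $1/(2c\beta_{t_*})$ for $\beta_{t_*}=D/\delta$.

Now suppose the error at some time is at most $1/(2c\beta)$, where $\beta\ge D/\delta$ is the current parameter. The next path weights are within a constant factor of $e^{-\beta S_\pi}$. By (18), the next squared error is at most

$$\frac C{N_e}\sum_\pi e^{-\beta S_\pi}S_\pi^2\le\frac{o(1)+Cn^kD^2e^{-D}}{\beta^2}\le\Big(\frac{r_0}{2c\beta}\Big)^2.$$

The first term covers the non-clean paths with all $s_f^*\le\delta$. The second covers the other non-clean paths, for which $\beta S_\pi\ge D$. The estimate is uniform in $\beta$, so induction completes the proof. ∎

## C Extension to Finite Groups

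Theorem 3.1 also holds for every fixed nontrivial finite subgroup of $O(d)$ that acts irreducibly, including $\mathbb Z_2$. The proofs of Lemmas A.1 and A.2 use only Haar invariance, $\mathbb E_{\rm Haar}R=0$ and (4), all of which remain valid.

In Lemma A.4, take $\delta$ to be a constant smaller than every nonzero value of $s$, and call an edge clean when $s_f^*=0$. Its proof is unchanged. For $q\le L^{-2k^3}$, Lemma A.2 supplies its hypothesis directly with $m=\gamma$, because $\varepsilon\asymp\gamma/\log^6n\gg\gamma/L$. Larger $q$ is handled as before.

No annealing is needed, so $t_*=O(\log\log n)$. For these groups the exponent $2$ of $1/q$ is information-theoretically optimal [8].
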